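# Sharp stability thresholds for the tractability of integer programming problems with fixed surcharges in the $l_1$ and $l_\infty$ metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how stable a solution of an integer problem with fixed surcharges must be in order to be easy to find. In the $l_\infty$ metric the critical stability radius is one third of the largest surcharge. Above this level, an efficient solution of the vector problem is strictly efficient in an explicit linear problem. In particular, uncapacitated directed network design with nonnegative costs is then solved exactly by shortest paths. At every lower level, network design cannot be approximated within any fixed factor below 2, even if all unit costs and surcharges equal 1, unless NP has randomized quasi-polynomial algorithms. For scalar problems given by a linear optimization oracle we find two further thresholds, each with an exponential lower bound on the number of oracle calls. In the $l_1$ metric, for nonnegative surcharges, the threshold is one quarter of their sum. In the $l_\infty$ metric we give a formula for an arbitrary separable criterion on a bounded range.

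**AMS Mathematics Subject Classification:** 90C10, 90C29, 90C31, 68Q17.

**Keywords and phrases:** fixed surcharges, stability radius, Pareto set, network design, stable instances, hardness of approximation.

## 1 Introduction

A fixed surcharge for using a road, a machine or a warehouse often turns an easy linear problem into an intractable one. The costs in such models are inexact, so the solutions of practical value are those that survive perturbations of the data. Emelichev, Karelkina and Kuzmin [1] measured this property for the vector problem with fixed surcharges by deriving formulas for the stability radius of an efficient solution in the $l_1$ and $l_\infty$ metrics. Their formulas take the solution as given. We ask how large the radius must be, relative to the surcharges, for the solution to be computable efficiently.

For Boolean linear problems, the computation of the radius was studied in [2] and its size under random noise in [3]. Bilu and Linial [4] asked whether stable instances are easy, with perturbations that are multiplicative. Algorithms are known for stable instances of cut, clustering and metric location problems [5–8], and the threshold is known exactly for $k$-center [6]. Hardness for some small constant amount of stability was obtained from probabilistically checkable proofs in [9, 10]. Network design [11] is hard to approximate [12, 13], but those theorems say nothing about the stability of the optimum. We know of no earlier sharp threshold for the radius of [1].

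The purpose of this paper is to find such thresholds. Let $D$ be the matrix of surcharges.

- In the $l_\infty$ metric the threshold is $\|D\|_\infty/3$ (Theorem 1). Sufficiency is elementary and holds for any number of criteria. Our main result is sharpness for directed multicommodity network design, assuming that NP has no randomized quasi-polynomial algorithms. With all coefficients equal to 1, the best achievable approximation factor jumps at the threshold from 1 to 2. Shortest paths give the factor 2 without any stability at all.
- In the $l_1$ metric the threshold is $\|D\|_1/4$ for scalar problems with $D\ge0$ given by a linear oracle (Theorem 2).
- In the same oracle model, every separable criterion on a bounded range has an $l_\infty$ threshold given by a one-dimensional extremal problem (Theorem 3).

Section 5 extends the sharp threshold for networks to concave arc costs. Our algorithms assume stability and do not verify it. We do not settle sharpness for undirected or single-commodity networks.

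Several tools are borrowed. Replacing a surcharge by a slope goes back to Balinski [14], and updating slopes iteratively to Kim and Pardalos [15]. Our updates are multiplicative weights [16]. Hiding a point from an oracle is a standard device, see [17]. The hardness proof uses Shen's degree reduction [18], a manifold-versus-point test as in [19], and Andrews' idea [13] of forcing routes by a random network with few short cycles. The additional difficulty here is that stability requires an almost exact cost estimate for every set of deviating commodities, however small.

## 2 Basic definitions and properties

Let $X\subset\mathbf Z^n_+$ be finite and $C,D\in\mathbf R^{m\times n}$. For $a\in\mathbf Z_+$ put $\tilde a=\min\{a,1\}$, and apply this to vectors componentwise. The problem $Z^m(C,D)$ has the criteria
$$f_i(x)=C_ix+D_i\tilde x\to\min_{x\in X},\qquad i=1,\dots,m.$$
Its Pareto set is $P^m(C,D)$. Its Smale set $S^m(C,D)$ consists of the strictly efficient solutions, that is, those $x$ for which every $x'\ne x$ is worse in some criterion. Norms of matrices are taken entrywise. Put
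$$\delta(a,b)=|a-b|+|\tilde a-\tilde b|,\qquad \delta(x,x')=\sum_j\delta(x_j,x'_j).$$

The stability radius $\rho_\infty(x)$ of $x\in P^m(C,D)$ is the supremum of those $\varepsilon$ for which $x\in P^m(C+C',D+D')$ whenever $\|C'\|_\infty,\|D'\|_\infty<\varepsilon$. The radius $\rho_1(x)$ is defined in the same way with $\|C'\|_1+\|D'\|_1<\varepsilon$. With $g_i=f_i(x')-f_i(x)$, the theorem of [1] states that
$$\rho_\infty(x)=\min_{x'\ne x}\frac{\max_i g_i}{\delta(x,x')},\qquad \rho_1(x)=\min_{x'\ne x}\frac{\sum_i\max\{g_i,0\}}{\|x-x'\|_\infty}.\tag{1}$$
A minimum over the empty set is $+\infty$. The next two properties are immediate.

**Property 1.** *The function $\delta$ is a metric, and $\delta(a,b)=\delta(a,z)+\delta(z,b)$ for $a\le z\le b$.*

**Property 2.** *Let $x^*$ minimize an arbitrary scalar criterion $f$, which is perturbed by adding $C'x+D'\tilde x$. Then $\rho_\infty(x^*)\ge\rho$ if and only if $f(x)-f(x^*)\ge\rho\,\delta(x,x^*)$ for all $x\in X$.*

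In the *network design problem* we are given a digraph with $n$ arcs and a list of commodities, each with a source and a sink. A *routing* chooses a simple directed path for each commodity. The variable $x_j$ is the number of chosen paths through arc $j$, and $X$ is the set of the resulting vectors. An algorithm for this problem must return a routing.

A *linear oracle* for $X\subseteq\{0,\dots,K\}^n$ returns, for a rational vector $w$, a minimizer of $wx$ over $X$. All inputs of algorithms are rational. BPQP is the class of problems decidable with bounded error in quasi-polynomial time.

We use three known results.

**Fact A** [20]. If 3-CNF formulas with exactly one satisfying assignment can be distinguished from unsatisfiable ones with bounded error in quasi-polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPQP}$.

**Fact B** ([22, Theorem 1.5], strengthening [21]). There is an absolute constant $\tau_0>0$ with the following property. Let $V$ be a finite-dimensional space over a finite field $F$, let $G:V\to F$, and let $\alpha>2(\Delta/|F|)^{\tau_0}$. Assign to each line in $V$ a polynomial of degree at most $\Delta$ on it. Suppose that these polynomials agree with $G$ at a random point of a random line with probability at least $\alpha$. Then some polynomial of total degree at most $\Delta$ agrees with $G$ on at least an $\alpha/2$ fraction of $V$.

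**Fact C** [23]. Given a linear oracle, a linear function can be minimized over the intersection of $\operatorname{conv}X$ with a rational hyperplane in time polynomial in $n$, $\log K$ and the size of the data.

## 3 Lemmas

**Lemma 1.** *For all $a,b\in\mathbf Z_+$ we have $|(\tilde a-\tilde b)-(a-b)/3|\le\delta(a,b)/3$.*

**Proof.** This is clear if $\tilde a=\tilde b$. Otherwise we may assume $b=0<a$, and the inequality becomes $|3-a|\le a+1$. □

The next lemma gives the oracle lower bounds. Let $\mu,\nu$ be distributions on $\{0,\dots,K\}$ with the same mean $M$. Assume that $\nu$ is not a point mass and that the probabilities of $\mu$ are multiples of $1/T$. For $n$ divisible by $T$, take a $T$-periodic vector of length $n$ whose entries have frequencies $\mu$, and let $z^1,\dots,z^T$ be its cyclic shifts. Fix $\gamma\in(0,1)$. Let $Y$ consist of all vectors in $\{0,\dots,K\}^n$ that differ from some $z^t$ in at most $\gamma n$ coordinates.

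**Lemma 2.** *Let $x^*$ have independent coordinates with law $\nu$. The set $Y\cup\{x^*\}$ has a linear oracle with which any algorithm making $Q$ calls outputs $x^*$ with probability at most $(Q+1)e^{-\Omega(n)}$.*

**Proof.** The oracle returns a fixed minimizer over $Y$ unless $x^*$ is strictly better.

Fix $w$. Let $J$ index the $\lfloor\gamma n\rfloor$ largest numbers $|w_j|$, and let $\tau$ be the least of these. Put $b_j=0$ if $w_j\ge0$ and $b_j=K$ otherwise. Replacing the coordinates $j\in J$ of $z^t$ by $b_j$ and averaging over $t$ gives
$$\min_{y\in Y}wy\le\sum_{j\in J}w_jb_j+M\sum_{j\notin J}w_j.$$
Let $w'$ be $w$ truncated to $[-\tau,\tau]$. Since $w_j(x^*_j-b_j)\ge w'_j(x_j^*-b_j)$, we get
$$wx^*-\min_{y\in Y}wy\ge\sum_{j=1}^nw'_j(x^*_j-M)+\tau|J|\min\{M,K-M\}.$$
Here $0<M<K$. By Hoeffding's inequality, the right side is negative with probability $e^{-\Omega(n)}$, uniformly in $w$.

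Fix the random bits of the algorithm. Except with probability $Qe^{-\Omega(n)}$, it runs exactly as it does on $Y$. The output of that run equals $x^*$ with probability at most $(\max_a\nu(a))^n$. □

In the rest of this section we turn a formula into a network. Fix an integer $W\ge10$ and put $\varepsilon=1/W$. Take a 3-CNF formula with at most one satisfying assignment. After adding variables with forced values, we may index its variables by $\{0,1\}^h$, where $h$ is large. Put
$$r=3h+3,\quad \Delta=4r,\quad s=5r+6,\quad \alpha=h^{-10},\quad q=h^4.$$
Let $F$ be a field of prime order $p\in[h^B,2h^B]$, where $B$ is a sufficiently large absolute constant, and let $V=F^{r+1}$. Asymptotic statements refer to $h\to\infty$.

**Lemma 3.** *For each $\omega\in V$ one can construct, in time $2^{O(h)}$, points $a_1(\omega),\dots,a_s(\omega)\in V$ and a test on the $s$ values of a polynomial at these points, with the following properties.*

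*If the formula is satisfiable, exactly one polynomial $P^*$ of degree at most $\Delta$ passes the test for every $\omega$. If it is unsatisfiable, none does. Every other polynomial of degree at most $\Delta$ passes for at most a fraction $4\Delta/p$ of the points $\omega$.*

**Proof.** Write $\omega=(y,w)$ with $w\in F$ and $y=(u^1,u^2,u^3,b_1,b_2,b_3)\in F^r$, where $u^l\in F^h$. A Boolean $y$ names the clause "variable $u^l$ has value $b_l$ for some $l$". Add to the formula all tautologies $(u,u,u,0,1,1)$. Let $\chi(y)$ be the multilinear extension of the indicator of its clauses. Define
$$T_jG=(1-y_j)\,G|_{y_j=0}+y_j\,G|_{y_j=1}.$$
This operator does not raise the degree or change the values on $\{0,1\}^r$.

For a polynomial $P(y,w)$ put $P_j(y)=P(y,j)$ for $0\le j\le r+1$, and $A(u)=P_{r+1}(u,0,\dots,0)$. Let $e_j(w)$ be the Lagrange basis for the nodes $0,\dots,r+1$. Consider the following identities, in which $1\le j\le r$ wherever $j$ is free:
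$$P=\sum_{j=0}^{r+1}e_j(w)P_j,\qquad P_{r+1}(y)=A(u^1),\qquad P_{r+1}=T_jP_{r+1},$$
$$P_0=\chi\prod_{l=1}^3\bigl(A(u^l)-b_l\bigr),\qquad P_j=T_jP_{j-1},\qquad P_r=0.$$
They force $A$ to be multilinear, and they determine $P$ from $A$. They also make $P_r$ the multilinear extension of $P_0|_{\{0,1\}^r}$. Thus $P_r=0$ says exactly that $A|_{\{0,1\}^h}$ is Boolean and satisfies the formula. Conversely, a satisfying assignment yields a solution of degree at most $(r+3h)+(r+1)\le\Delta$.

The test checks all the identities at $\omega$, which takes $1+(r+2)+3+2r+2r=s$ values of $P$. If $\deg P\le\Delta$, each identity has degree at most $4\Delta$. The Schwartz–Zippel lemma gives the last assertion. □

Let $L_0,\dots,L_s$ be the Lagrange basis for the nodes $0,\dots,s$. Each triple $(\omega,u,u')\in V^3$ defines a *chart*
$$\Gamma(\tau,t)=\sum_{j=1}^sL_j(\tau)a_j(\omega)+L_0(\tau)u+tu',\qquad(\tau,t)\in F^2.$$
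A *label* of this chart is a polynomial $\lambda(\tau,t)$, of degree at most $s\Delta$ in $\tau$ and at most $\Delta$ in $t$, whose values $\lambda(1,0),\dots,\lambda(s,0)$ pass the test at $\omega$. If the formula is satisfiable, $P^*\circ\Gamma$ is a label, which we call *correct*. All other labels are *wrong*.

A chart has at most $\Lambda=p^{(s\Delta+1)(\Delta+1)}$ labels, and $\log\Lambda=O(h^3\log h)$. Put
$$\Theta=(F\setminus\{1,\dots,s\})\times F,\qquad k=|\Theta|.$$
Two different polynomials with the above degree bounds agree on at most a fraction $\zeta=(s+1)\Delta/(p-s)$ of $\Theta$. Since $L_0\ne0$ on $\Theta$, the point $\Gamma(\theta)$ of a random chart is uniform on $V$ for each $\theta\in\Theta$.

Take $N=q|V|^3\Lambda^{200k}$ commodities and divide them equally among the charts. Denote the chart of commodity $i$ by $\Gamma_i$. A *deviation* is a nonempty set $S$ of commodities with a wrong label $\lambda_i$ for each $i\in S$. Its *density* is $\beta=|S|/N$.

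**Lemma 4.** *For every deviation and every function $G:V\to F$,*
$$\Pr_{i,\ \theta\in\Theta}\bigl[i\in S,\ \lambda_i(\theta)=G(\Gamma_i(\theta))\bigr]\le2\alpha.$$

**Proof.** List all polynomials of degree at most $\Delta$ that agree with $G$ on at least an $\alpha/4$ fraction of $V$. Two of them agree on at most a fraction $\Delta/p$, so by inclusion–exclusion the list has at most $8/\alpha$ members. Call a point *explained* if $G$ agrees there with a listed polynomial.

We claim that any assignment of polynomials of degree at most $\Delta$ to lines agrees with $G$ at an unexplained point with probability less than $\alpha$. Suppose not, and replace $G(v)$ by $v_1^{\Delta+1}$ at the explained points. By Fact B, some $Q$ of degree at most $\Delta$ agrees with the new function on an $\alpha/2$ fraction of $V$. It agrees with $v_1^{\Delta+1}$ on at most a fraction $(\Delta+1)/p\le\alpha/4$. Hence $Q=G$ on a set of unexplained points of density at least $\alpha/4$. But then $Q$ is listed and these points are explained, a contradiction.

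For fixed $\tau\notin\{1,\dots,s\}$ and random $i$, the map $t\mapsto\Gamma_i(\tau,t)$ is a uniformly random line unless $u'=0$. By the claim, unexplained points contribute at most $\alpha+1/|V|$ to the probability in the lemma.

At an explained point, agreement implies $\lambda_i(\theta)=Q(\Gamma_i(\theta))$ for a listed $Q$. Fix $Q$. The commodities with $\lambda_i\ne Q\circ\Gamma_i$ contribute at most $\zeta$. If $\lambda_i=Q\circ\Gamma_i$, then $Q$ passes the test of this chart, and $Q$ is not $P^*$ because $\lambda_i$ is wrong. By Lemma 3, such commodities contribute at most $4\Delta/p$.

The total is at most $\alpha+1/|V|+(8/\alpha)(\zeta+4\Delta/p)\le2\alpha$. □

For a deviation, let $N(v,a)$ be the number of pairs $(i,\theta)\in S\times\Theta$ with $\Gamma_i(\theta)=v$ and $\lambda_i(\theta)=a$. Put $\pi(v,a)=N(v,a)|V|/(Nk)$. The next bound is proportional to the density, so it also controls small deviations.

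**Lemma 5.** *Every deviation satisfies $\mathbf E_v\sum_a\pi(v,a)^2\le2h^{-5}\beta$.*

**Proof.** Denote the left side by $\Sigma$ and put $\pi(v)=\sum_a\pi(v,a)\le1$. Lemma 4, applied with $G(v)$ maximizing $\pi(v,\cdot)$, gives
$$\Sigma\le\mathbf E_v\max_a\pi(v,a)\le2\alpha.$$

The function $g(v)=\pi(v)-\beta$ has mean zero. For a random chart, the points $\Gamma(\tau,t)$ and $\Gamma(\tau',t')$ are independent unless the vectors $(L_0(\tau),t)$ and $(L_0(\tau'),t')$ are proportional. The exceptional pairs form a fraction $1/p$ of $\Theta^2$. Therefore
$$\mathbf E_i\bigl(\mathbf E_\theta\, g(\Gamma_i(\theta))\bigr)^2\le\mathbf Eg^2/p.$$
By the Cauchy–Schwarz inequality,
$$\mathbf Eg^2=\mathbf E\,\pi g=\mathbf E_i\bigl[1_S(i)\,\mathbf E_\theta\,g(\Gamma_i(\theta))\bigr]\le\sqrt{\beta\,\mathbf Eg^2/p}.$$
Thus $\mathbf Eg^2\le\beta/p$, and $\Sigma\le\mathbf E\,\pi(v)^2\le\beta^2+\beta/p$. Combining the two bounds,
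$$\Sigma/\beta\le\min\{2\alpha/\beta,\ \beta+1/p\}\le\sqrt{2\alpha}+1/p\le2h^{-5}.\qquad\square$$

Put $R=k|V|^2\Lambda^{200k}$, so that $Nk=q|V|R$. The elements of $V\times F\times\{1,\dots,R\}$ are called *resources*.

We form a random bipartite multigraph $H$ on the commodities and resources. For each commodity $i$, each label $\lambda$ of its chart and each $\theta\in\Theta$, an edge joins $i$ to a resource $(\Gamma_i(\theta),\lambda(\theta),\cdot)$. The third coordinates are chosen uniformly and independently. Edges of correct labels are called *correct*. A resource is *light* if it meets fewer than $q/2$ correct edges.

**Lemma 6.** *With probability $1-o(1)$ the following statements hold.*

*(i) Every set of $j\le60k+1$ vertices of $H$ spans at most $j$ edges.*

*(ii) For every deviation, the $k|S|$ edges of its labels meet at least $(1-\varepsilon)k|S|$ different resources.*

*(iii) If the formula is satisfiable and the correct edges of a commodity meet $k$ different resources, then at most $\varepsilon k$ of these resources are light.*

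**Proof.** (i) There are at most $2\Lambda R$ vertices. Within a given set of $j$ vertices there are at most $j^2\Lambda k\le\Lambda^2$ possible edges. Any $j+1$ of them are all present with probability at most $R^{-j-1}$. So (i) fails with probability at most
$$\sum_{j\le60k+1}(2\Lambda R)^j\Lambda^{2j+2}R^{-j-1}\le\Lambda^{200k}/R=o(1).$$

(ii) Fix a deviation and expose its $I=k|S|$ edges one at a time. An edge to $(v,a,\cdot)$ repeats an earlier resource with conditional probability at most $N(v,a)/R$. These bounds sum to
$$Z=\sum_{v,a}N(v,a)^2/R\le qI\min\{2h^{-5},\ \beta|V|\}.$$
The first estimate here is Lemma 5, and the second is $Z\le I^2/R$. The probability of at least $l$ repetitions is at most $Z^l/l!\le(eZ/l)^l$. Hence the deviation violates (ii) with probability at most $\Xi^{\varepsilon I}$, where
$$\Xi=(eq/\varepsilon)\min\{2h^{-5},\ \beta|V|\}\le1/2.$$
In particular, $\Xi^{\varepsilon k}\le(eq/\varepsilon)\beta|V|\,2^{1-\varepsilon k}$. There are at most $(e\Lambda/\beta)^j$ deviations with $|S|=j$. Since $k\ge h^4$, statement (ii) fails with probability at most
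$$\sum_{j\ge1}\bigl(2e^2\varepsilon^{-1}q|V|\Lambda\,2^{-\varepsilon k}\bigr)^j=o(1).$$

(iii) Fix a commodity and condition on its edges. Fix $l=\lceil\varepsilon k\rceil$ different resources met by its correct edges. The number of correct edges from other commodities to these resources is a sum of independent indicators, with mean at least $l(q-k/R)\ge l(q-1)$. By Chernoff's bound, it is less than $lq/2$ with probability at most $e^{-lq/10}$. So (iii) fails with probability at most $N2^ke^{-\varepsilon kq/10}$. This is $o(1)$, because $\log N=O(kh^3\log h)$ and $q=h^4$. □

Delete all commodities that lie on a cycle of $H$ of length at most $20k$, counting two parallel edges as a cycle. Let $N'$ commodities remain. The term "light" continues to refer to $H$ before the deletion.

The network is built as follows. Each resource becomes a directed path with $W$ arcs, and these paths are disjoint. Each remaining commodity gets its own source and sink. For each of its labels we add $k+1$ new arcs, called *connectors*. They join the source, the $k$ resource paths of that label in a fixed order, and the sink. The resulting path is the *lane* of the label. It is simple and has $L=kW+k+1$ arcs.

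All unit costs and surcharges equal 1, so $f(x)=\sum_j(x_j+\tilde x_j)$. The whole construction takes time $2^{h^{O(1)}}$.

**Lemma 7.** *Assume (i)–(iii) of Lemma 6. If the formula is unsatisfiable, every routing costs at least $(2-\varepsilon)LN'$. If it is satisfiable, then $N'>0$, and the vector $x^*$ of the routing along the correct lanes satisfies*
$$f(x^*)\le(1+4\varepsilon)LN',\qquad f(x)-f(x^*)\ge\left(\tfrac13-3\varepsilon\right)\delta(x,x^*)\quad\text{for all }x\in X.$$

**Proof.** *1. A path of a commodity that is not a lane has at least $8L$ arcs.* Let the commodity be $i$. At each resource on the path, the entering and the leaving connector each correspond to an edge of $H$ at that resource. If the two edges always coincide, the path is a lane. So consider the resources at which they differ.

Between two consecutive such resources the path follows a single lane. Before the first and after the last it follows lanes of $i$. The pairs of edges at these resources therefore form a closed walk through $i$ in $H$. No edge is repeated, since a simple path visits each resource at most once. The walk thus contains a cycle through $i$, which has length more than $20k$. Hence the path visits more than $10k$ resources and has more than $10k(W+1)\ge8L$ arcs.

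*2. The unsatisfiable case.* All labels are wrong. Let $S$ be the set of commodities routed along lanes. By (ii), they use at least $(1-\varepsilon)Wk|S|$ different resource arcs, as well as $(k+1)|S|$ different connectors. By step 1, the cost is at least
$$8L(N'-|S|)+L|S|+(1-\varepsilon)L|S|\ge(2-\varepsilon)LN'.$$
From now on the formula is satisfiable.

*3. The cost of $x^*$.* No resource has three deleted neighbours in $H$. Indeed, their short cycles, joined through the resource, would form a connected graph on at most $60k+1$ vertices. By (i), this graph has only one cycle. All three neighbours then lie on that cycle, and their edges to the resource create a second one.

Also by (i), there are no triple edges. So each resource loses at most 4 edges in the deletion. The resources $(v,P^*(v),\cdot)$ meet $q>4$ correct edges on average, and hence $N'>0$. Moreover, every resource that is not light carries at least $q/2-4\ge1/\varepsilon$ commodities in $x^*$.

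It follows that $x^*$ uses at most $\varepsilon kN'$ resources that are not light. By (iii), it uses at most $\varepsilon kN'$ light ones. Therefore
$$f(x^*)\le LN'+(k+1)N'+2\varepsilon WkN'\le(1+4\varepsilon)LN'.$$

*4. Routings along lanes.* Let $x$ be obtained by moving a nonempty set $S$ of commodities to wrong lanes, and put $I=k|S|$. Neither $\sum_jx_j$ nor the number of used connectors changes.

By (ii), the wrong lanes visit at least $(1-\varepsilon)I$ resources. At most $\zeta I\le\varepsilon I$ of these have the form $(v,P^*(v),\cdot)$. Hence the number of resources used by $x$ and not by $x^*$ lies between $(1-2\varepsilon)I$ and $I$.

A resource used by $x^*$ becomes unused only if all its users belong to $S$. This happens to at most $\varepsilon I$ light resources by (iii), and to at most $\varepsilon I$ others by step 3. Therefore
$$f(x)-f(x^*)\ge(1-4\varepsilon)WI,$$
$$\delta(x,x^*)\le2WI+(1+2\varepsilon)WI+4(k+1)|S|\le(3+10\varepsilon)WI.\tag{2}$$
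The three terms in (2) account for the loads of resource arcs, their supports, and the connectors. It remains to note that $(1-4\varepsilon)/(3+10\varepsilon)\ge\frac13-3\varepsilon$.

*5. Arbitrary routings.* First move the commodities that use wrong lanes, as in step 4. Then move, one at a time, those that use paths other than lanes. A move from a correct lane to a path with $L'\ge8L$ arcs raises $f$ by at least $L'-2L$. It shifts $x$ by at most $2(L'+L)$ in the metric $\delta$. Since $L'-2L\ge\frac23(L'+L)$, the triangle inequality completes the proof. □

## 4 Thresholds of the stability radius

**Theorem 1.** *(a) For any $m\ge1$, every $x\in P^m(C,D)$ with $\rho_\infty(x)>\|D\|_\infty/3$ belongs to $S^m(C+D/3,\,0)$. In particular, suppose that a scalar network design problem with $C,D\ge0$ has such an optimum. Then any routing along shortest paths for the lengths $c_j+d_j/3$ is optimal.*

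*(b) Let $0<\varepsilon_0<1/3$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$. Consider the scalar network design problems in which all $c_j=d_j=1$ and the optimum satisfies $\rho_\infty(x^*)\ge1/3-\varepsilon_0$. No randomized quasi-polynomial algorithm finds, for each of them with probability at least $2/3$, a routing of cost at most $(2-\varepsilon_0)f(x^*)$.*

**Proof.** (a) Let $x'\ne x$. By (1), some $i$ satisfies $f_i(x')-f_i(x)>\|D\|_\infty\delta(x,x')/3$. By Lemma 1,
$$(C_i+D_i/3)(x'-x)\ge f_i(x')-f_i(x)-\|D\|_\infty\delta(x,x')/3>0.$$

(b) Suppose that such an algorithm exists, and choose $\varepsilon=1/W\le\varepsilon_0/9$. Given a formula with at most one satisfying assignment, build the network of Section 3 and run the algorithm up to its time bound. Accept if it returns a routing of cost less than $(2-\varepsilon)LN'$. This takes time quasi-polynomial in the size of the formula.

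By Lemmas 6 and 7, an unsatisfiable formula is accepted with probability $o(1)$. For a satisfiable formula, the same lemmas and Property 2 show that with probability $1-o(1)$ the network has the required stability and $f(x^*)\le(1+4\varepsilon)LN'$. Since $(2-9\varepsilon)(1+4\varepsilon)<2-\varepsilon$, the formula is accepted with probability at least $2/3-o(1)$. Fact A now gives $\mathrm{NP}\subseteq\mathrm{BPQP}$. □

The factor 2 in (b) is also best possible. If all $c_j=d_j=1$, a shortest path routing $z$ always satisfies $f(z)\le2\sum_jz_j\le2\sum_jx_j^*\le2f(x^*)$.

**Theorem 2.** *Let $m=1$ and $D\ge0$, and let $X\subseteq\{0,\dots,K\}^n$ be given by a linear oracle.*

*(a) An optimum $x^*$ with $\rho_1(x^*)>\|D\|_1/4$ can be found in time polynomial in $n$, $\log K$ and the size of $(C,D)$.*

*(b) Let $0<\varepsilon<1/4$. A randomized algorithm that finds the optimum with probability at least $1/2$ whenever $\rho_1(x^*)\ge(1/4-\varepsilon)\|D\|_1$ needs $2^{\Omega(n)}$ oracle calls. This holds even for $K=2$, $C=0$ and $D=(1,\dots,1)$.*

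**Proof.** (a) Put $\rho=\rho_1(x^*)$. By (1), $f(y)-f(x^*)\ge\rho\|y-x^*\|_\infty$ for all $y\in X$. Let $z$ minimize $(C+D/4)x$, and put $t=\|z-x^*\|_\infty$. Then
$$\rho t\le\sum_jd_j\Bigl(\tilde z_j-\tilde x_j^*-\frac{z_j-x_j^*}4\Bigr)\le\frac{\max\{3,t\}}4\,\|D\|_1,$$
so $t\le2$.

We maintain a set $J$ and an integer $a$ such that $x^*_j\le a$ for $j\in J$ and $x_j^*\ge1$ for $j\notin J$. Initially $J=\{j:z_j\le2\}$ and $a=4$. Put
$$\ell(y)=Cy+\frac1a\sum_{j\in J}d_jy_j.$$
For $j\in J$ we have $\tilde y_j-y_j/a\le1-1/a$ and $\tilde x^*_j-x_j^*/a\ge0$. For $j\notin J$ we have $\tilde y_j\le\tilde x_j^*$. Hence
$$\ell(y)-\ell(x^*)\ge\rho\|y-x^*\|_\infty-(1-1/a)\|D\|_1,\qquad y\in X.\tag{3}$$
Since $a/4\ge1-1/a$, we also have $\rho a>(1-1/a)\|D\|_1$.

Let $a\ge2$. For $j\in J$ and $b\in\{0,a\}$, use Fact C to compute
$$v_j(b)=\min\{\ell(y):y\in\operatorname{conv}X,\ y_j=b\}.$$
If $x_j^*=0$, replace the norm in (3) by $y_j$. The resulting linear inequality holds on $\operatorname{conv}X$ and gives $v_j(0)\le\ell(x^*)<v_j(a)$. If $x_j^*=a$, replacing the norm by $a-y_j$ gives $v_j(a)\le\ell(x^*)<v_j(0)$.

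Thus $v_j(0)>v_j(a)$ implies $x_j^*\ge1$, and we remove all such $j$ from $J$. The remaining indices satisfy $x_j^*\le a-1$, so we decrease $a$ by one. After three rounds $a=1$, and (3) shows that $x^*$ is the only minimizer of $\ell$.

(b) Apply Lemma 2 with $\mu$ concentrated at 1, $\nu$ uniform on $\{0,2\}$ and $\gamma=\varepsilon$. Every $y\in Y$ has $f(y)\ge(1-\varepsilon)n$ and $\|y-x^*\|_\infty\le2$. With probability $1-o(1)$ we have $f(x^*)\le(1/2+\varepsilon)n$, and then $\rho_1(x^*)\ge(1/4-\varepsilon)n$. □

We now replace the surcharges by arbitrary functions. For $\varphi:\{0,\dots,K\}\to\mathbf Q$ define
$$\kappa(\varphi)=\sup\frac{\mathbf E\varphi(\xi)-\mathbf E\varphi(\eta)}{\mathbf E\,\delta(\xi,\eta)}.\tag{4}$$
The supremum is over independent random variables $\xi,\eta$ with values in $\{0,\dots,K\}$ such that $\mathbf E\xi=\mathbf E\eta$ and the denominator is positive.

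**Theorem 3.** *Let $X\subseteq\{0,\dots,K\}^n$ be given by a linear oracle, and let $f(x)=Cx+\sum_j\varphi_j(x_j)$, where $|\varphi_j(a+1)-\varphi_j(a)|\le\Phi$ for all $j$ and $a$.*

*(a) Let rationals $\kappa\ge\max_j\kappa(\varphi_j)$ and $\varepsilon>0$ be given. An optimum with $\rho_\infty(x^*)\ge\kappa+\varepsilon$ can be found with*
$$O\bigl(n^2K^2(\Phi+\kappa+\varepsilon)^2\varepsilon^{-2}\log(K+1)\bigr)$$
*oracle calls, in time polynomial in this number and the input size.*

*(b) Fix $\varphi$ and $0<\rho<\kappa(\varphi)$, and let $C=0$ and all $\varphi_j=\varphi$. A randomized algorithm that finds the optimum with probability at least $1/2$ whenever $\rho_\infty(x^*)\ge\rho$ needs $2^{\Omega(n)}$ oracle calls for infinitely many $n$.*

**Proof.** (a) For each $j$ we maintain a distribution $\nu_j$ on $\{0,\dots,K\}$, initially uniform, as a guess for $x_j^*$. Let $\eta_j$ have law $\nu_j$ and mean $M_j$, and put
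$$G_j(a)=\varphi_j(a)-\mathbf E\varphi_j(\eta_j)-\kappa\,\mathbf E\delta(a,\eta_j).$$
By (4), $\mathbf EG_j(\xi)\le0$ whenever $\mathbf E\xi=M_j$. So the concave envelope of $G_j$ is nonpositive at $M_j$. Take the slope of a segment of this envelope at $M_j$, and round it towards zero to a multiple $\sigma_j$ of $\varepsilon/(2nK)$. Then $|\sigma_j|\le\Phi+2\kappa$ and
$$G_j(a)\le\sigma_j(a-M_j)+\varepsilon/(2n)\quad\text{for all }a.$$

Ask the oracle for a minimizer $z$ of $(C+\sigma)x$, and put
$$H_j(b)=\varphi_j(z_j)-\varphi_j(b)-\kappa\,\delta(z_j,b)-\sigma_j(z_j-b).$$
The choice of $\sigma$ gives $\sum_j\mathbf EH_j(\eta_j)\le\varepsilon/2$. If $z\ne x^*$, then Property 2 and the choice of $z$ give
$$\sum_jH_j(x_j^*)=f(z)-f(x^*)-\kappa\,\delta(z,x^*)-(C+\sigma)(z-x^*)\ge\varepsilon.$$

We have $|H_j|\le U$, where $U=4K(\Phi+\kappa+\varepsilon)$. Put $\gamma=\varepsilon/(4nU^2)$. Multiply each $\nu_j(b)$ by $1+\gamma H_j(b)$, normalize, and repeat. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, each round with $z\ne x^*$ increases $\sum_j\ln\nu_j(x^*_j)$ by at least
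$$\gamma\varepsilon-n\gamma^2U^2-\gamma\varepsilon/2=\gamma\varepsilon/4.$$
This sum starts at $-n\ln(K+1)$ and is never positive. So $x^*$ occurs among the first $1+16n^2U^2\varepsilon^{-2}\ln(K+1)$ answers, and we return the best of them. Because the slopes are rounded, all numbers have polynomial length.

(b) Choose laws $\mu,\nu$ of $\xi,\eta$ for which the ratio in (4) exceeds $\rho$. Mix both with the same small multiple of the uniform law, and approximate them by rational laws with equal means. We may then assume that they satisfy the conditions of Lemma 2.

By the law of large numbers, there is a constant $c>0$ such that, with probability $1-o(1)$,
$$f(z^t)-f(x^*)-\rho\,\delta(z^t,x^*)\ge cn,\qquad t=1,\dots,T.$$
Changing one coordinate of $z^t$ changes the left side by $O(1)$. For small $\gamma$, it therefore stays positive when $z^t$ is replaced by any $y\in Y$. Thus $\rho_\infty(x^*)\ge\rho$, and Lemma 2 applies. □

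## 5 Corollaries

By [1], the quasistability radius of $Z^m(C,D)$ is the least stability radius of its efficient solutions. Theorem 1(a) therefore yields the following.

**Corollary 1.** *If the quasistability radius in the $l_\infty$ metric exceeds $\|D\|_\infty/3$, then $P^m(C,D)\subseteq S^m(C+D/3,0)$. The whole Pareto set is then obtained from this Smale set of a linear problem by discarding the members dominated by other members under the original criteria.*

For concave functions, the supremum (4) reduces to a finite maximum. Write $\varphi[a,b]=(\varphi(b)-\varphi(a))/(b-a)$.

**Corollary 2.** *If $\varphi$ is concave and $K\ge2$, the threshold of Theorem 3 is*
$$\kappa(\varphi)=\max_{0\le a<z<b\le K}\frac{\varphi[a,z]-\varphi[z,b]}{1+\delta(a,z)/(z-a)}.$$
*For $\varphi(a)=\tilde a$ it equals $1/3$.*

**Proof.** Denote the maximum by $\kappa'\ge0$. Taking $\xi\equiv z$ and $\eta\in\{a,b\}$ in (4) shows that $\kappa(\varphi)\ge\kappa'$.

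Put $\sigma(z)=\varphi[z,K]+\kappa'$ for $z<K$, and $\sigma(K)=\sigma(K-1)$. This function is nonincreasing. We claim that for all $a$ and $z$,
$$\varphi(z)-\varphi(a)-\kappa'\delta(z,a)\le\sigma(z)(z-a).$$
For $a>z$ this follows from concavity. For $a<z<K$ it follows from the triple $(a,z,K)$. For $(z,a)=(K,K-1)$ it is immediate. The remaining cases with $z=K$ follow by adding the inequality for $z=K-1$ and using Property 1.

Substitute $z=\xi$ and $a=\eta$, and take expectations. The right side becomes the covariance of $\sigma(\xi)$ and $\xi$, which is nonpositive. Hence $\kappa(\varphi)\le\kappa'$. □

**Corollary 3.** *Let $\varphi:\mathbf Z_+\to\mathbf Q$ be concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)/t\to0$. Consider network design with the criterion $Cx+\sum_j\varphi(x_j)$, where $C\ge0$, and put*
$$\kappa^*=\max\left\{\frac{\varphi(1)}3,\ \frac{\varphi(2)-\varphi(1)}2\right\}.$$
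*If $\rho_\infty(x^*)>\kappa^*$, then shortest paths for the lengths $c_j+\kappa^*$ are optimal. For fixed $0<\rho<\kappa^*$, no bounded-error quasi-polynomial algorithm finds an optimal routing in all instances with $\rho_\infty(x^*)\ge\rho$, unless $\mathrm{NP}\subseteq\mathrm{BPQP}$.*

**Proof.** The first increment of $\varphi$ lies in $[0,3\kappa^*]$, and the others lie in $[0,2\kappa^*]$. By Property 1, $|\varphi(a)-\varphi(b)-\kappa^*(a-b)|\le\kappa^*\delta(a,b)$. The first assertion now follows as in Theorem 1(a).

For the second, use the network of Section 3 with all $c_j=2\varphi(1)$. If $\kappa^*=\varphi(1)/3$, put $\psi=\varphi$. Otherwise, add for each resource one commodity from its first vertex to its last; this commodity has only one path. In that case put $\psi(t)=\varphi(t+1)-\varphi(1)$. In both cases $\psi(t)$ is the nonlinear cost added by $t$ original commodities on a resource arc.

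Let the formula be satisfiable, and repeat step 4 of Lemma 7. By concavity, removing $u$ of $t$ units saves at most $u\psi(t)/t$. This is at most $u\psi(1)$ on a light resource and, for large $h$, at most $\varepsilon u\psi(1)$ on any other. Adding units saves nothing. Thus the cost rises by at least $(1-4\varepsilon)\psi(1)WI$.

In the first case, (2) is unchanged. In the second, no resource arc changes its support, so the bound becomes $(2+8\varepsilon)WI$. A move in step 5 costs at least $2\varphi(1)(L'-L)-\varphi(1)L\ge2\kappa^*(L'+L)$. Hence $\rho_\infty(x^*)\ge\rho$ for small $\varepsilon$.

An optimal routing therefore gives the original commodities the loads of the correct lanes, and it passes the acceptance test in the proof of Theorem 1(b). For an unsatisfiable formula, with probability $1-o(1)$, no routing passes that test. Fact A completes the proof. □

## 6 Example

Suppose that each of 100 customers uses either a common facility or a private one:
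$$X=\{(x_0,x_1,\dots,x_{100}):\ x_1,\dots,x_{100}\in\{0,1\},\ x_0+\dots+x_{100}=100\}.$$
Let $D=(1,\dots,1)$ and $C=(1,1+c,\dots,1+c)$, where $|c|\le1/2$. The optimum is $x^*=(100,0,\dots,0)$, with cost 101.

Moving $t<100$ customers costs $(1+c)t$ and gives $\delta=3t$. Moving all of them costs $99+100c$ and gives $\delta=301$. By (1),
$$\rho_\infty(x^*)=\frac{99+100c}{301}.$$

*Variant 1.* For $c=1/50$ the radius is $101/301>1/3$. The linear criterion $(C+D/3)x$ selects $x^*$, as Theorem 1(a) guarantees.

*Variant 2.* For $c=-1/100$ the radius is $98/301$, slightly below $1/3$. The linear criterion now selects $(0,1,\dots,1)$, which costs 199. In this small problem the common facility is easy to notice. By Theorem 1(b), if $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, every polynomial algorithm suffers a similar loss on some networks that are at least as stable.

Finally, let $K=3$ and let $\varphi$ take the values $0,1,1,0$. Corollary 2 gives $\kappa(\varphi)=3/5$. An estimate as in Lemma 1 with one fixed slope $\sigma$ would require $|1-\sigma|\le2\rho$ and $|1+\sigma|\le\rho$, and hence $\rho\ge2/3$. So the adaptive slopes of Theorem 3 reach further than such an estimate.
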